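# The interim α-core of concave upper semicontinuous games with finite non-public common knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal form games with incomplete information in which a coalition may object on any event that is common knowledge among its members. There are finitely many players, with compact convex metrizable action sets. Payoffs are integrably bounded, and concave and upper semicontinuous in the action profile. For finite information partitions, Askoura proved that some profile resists all objections that gain a uniform positive margin. We prove that some profile resists all objections, with no margin. We also replace finite partitions by a weaker condition: the common knowledge of any two players is generated by the public information and finitely many further events. The result covers *ex post* and *interim* delivery and has an analogue for exchange economies. Two examples mark its limits. With quasi-concave instead of concave payoffs, the α-core can be empty for three players. Without the information condition, even the weak-core can be empty, for nine players and countably many states.

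**Keywords:** α-core; weak-core; coarse core; incomplete information; common knowledge; strict balancedness.

**JEL classification:** C71; D82.

## 1. Introduction

We investigate the non-emptiness of the α-core (Aumann, 1961) when players negotiate after receiving their private information. As in the coarse core of Wilson (1978), the members of a coalition do not pool their information, and they object on events that they commonly know.

Askoura (2015) introduced this model for normal form games. In its corrected form (Askoura, 2019a, Theorem 1), his main theorem assumes finite information partitions and concave upper semicontinuous payoffs. It concerns the weak-core of Weber (1981), in which an objection must gain some $\varepsilon>0$ uniformly over the replies of the outsiders. His proof needs this margin because the outsiders' worst reply may not exist.

Under complete information, Scarf (1971) proved that the α-core is nonempty for continuous quasi-concave payoffs. Kajii (1992) and Martins-da-Rocha and Yannelis (2011) treated non-ordered preferences. For discontinuous games, Uyanık (2015) used conditions modelled on better-reply security, and Basile and Scalzo (2020) obtained conditions from the Ky Fan inequality. For bounded upper semicontinuous quasi-concave payoffs, Askoura (2019b, Section 6.3) obtained the weak-core. With infinitely many states, Yannelis (1991) considered objections that must succeed on the whole state space, while Askoura, Sbihi and Tikobaini (2013) and Noguchi (2018) worked at the *ex ante* stage.

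In this paper, we strengthen Askoura's theorem in two directions, keeping his assumptions on payoffs.

First, we remove the margin. To our knowledge, this is new even under complete information. The resulting α-core need not be closed, so one cannot argue that a blocked profile has a neighbourhood of blocked profiles.

Second, we require finiteness only of what two players commonly know beyond the public information. This covers all two-player information structures, types with a positive joint density, and private signals that are independent given an arbitrary public signal.

The proof borrows Wilson's auxiliary agents, Scarf's (1971) mixing of coalitional strategies, and the strict balancedness of Kannai and Wooders (2000). Strict balancedness gives positive weight to every coalition that is on the verge of objecting. If such a coalition always earns more than its guarantee, concavity passes this gain on to the mixed profile. Infinitely many types are handled by a suitably weighted geometric mean of their surpluses.

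Section 2 contains the model and the existence theorems. Section 3 compares the α-core with the weak-core and shows that quasi-concavity does not suffice. Section 4 shows that the information condition cannot be dropped.

## 2. *Ex post* and *interim* contract delivery

### 2.1 Conceptual aspects: normal form games

Let $(\Omega,\mathcal F,\mu)$ be a complete probability space. All sub-σ-fields contain the null sets. Relations between events or random variables hold almost everywhere, and $\chi_H$ is the indicator of $H$.

The set of players $N$ is finite. Player $i$ has an information field $\mathcal F_i\subset\mathcal F$. The common knowledge field of a coalition $S$ is $\mathcal F_S=\bigcap_{i\in S}\mathcal F_i$, and $\mathcal C=\mathcal F_N$ is the *public* field.

The action set $A_i$ is a nonempty compact convex metrizable subset of a Hausdorff locally convex space. Countably many continuous linear functionals separate its points. After rescaling, they embed $A_i$ affinely and homeomorphically in $\ell^2$, so we assume $A_i\subset\ell^2$. Put $A=\prod_iA_i$. The payoff $u_i:A\times\Omega\to\mathbb R$ is jointly measurable, and $|u_i(a,\omega)|\le\beta(\omega)$ for some integrable $\beta$.

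At delivery, player $i$ knows a field $\mathcal G_i$ with $\mathcal F_i\subset\mathcal G_i\subset\mathcal F$. Delivery is *ex post* if $\mathcal G_i=\mathcal F$ for all $i$, and *interim* if $\mathcal G_i=\mathcal F_i$ for all $i$. Let $\mathcal A_i$ be the set of $\mathcal G_i$-measurable maps $\Omega\to A_i$. Write $\mathcal A_S=\prod_{i\in S}\mathcal A_i$, $\mathcal A=\mathcal A_N$ and $-S=N\setminus S$. The interim payoff of $x\in\mathcal A$ is
$$g_i(x)=E\big(u_i(x(\cdot),\cdot)\mid\mathcal F_i\big).$$

**Definition 1.** A nonempty coalition $S$ *blocks* $x\in\mathcal A$ on a non-null event $H\in\mathcal F_S$ with $y\in\mathcal A_S$ if, for every $z\in\mathcal A_{-S}$ and every $i\in S$,
$$g_i(y,z)>g_i(x)\quad\text{on }H.$$
The *interim α-core* consists of the profiles that no coalition blocks.

Requiring $g_i(y,z)>g_i(x)+\varepsilon$, for a constant $\varepsilon>0$ independent of $z$, gives the solution of Askoura (2019a). We call it the *interim weak-core*. It contains the interim α-core.

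Askoura's condition R1) is that all the $\mathcal F_i$ are generated by finite partitions. We use instead:

- **R2)** There is a finite measurable partition $\mathcal P$ of $\Omega$ such that $\mathcal F_i\cap\mathcal F_l\subset\mathcal C\vee\sigma(\mathcal P)$ whenever $i\ne l$.

**Remark 1.** R2) holds in each of the following cases.

1. Each $\mathcal F_i$ is generated by one common, arbitrary field and a finite partition. This includes R1).
2. There are two players, since then $\mathcal F_1\cap\mathcal F_2=\mathcal C$.
3. The $\mathcal F_i$ are pairwise independent given a field $\mathcal H\subset\mathcal C$. Indeed, an event $H\in\mathcal F_i\cap\mathcal F_l$ satisfies $\mu(H|\mathcal H)=\mu(H|\mathcal H)^2$, so $H\in\mathcal H$.
4. $\mathcal F_i=\sigma(t_i)$, and the law of each pair $(t_i,t_l)$, $i\neq l$, is equivalent to the product of its marginals. Then $\mathcal F_i\cap\mathcal F_l$ is trivial.

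**Theorem 1.** *In the setting above, assume R2), and assume that every $u_i(\cdot,\omega)$ is concave and upper semicontinuous on $A$. Then the interim α-core is nonempty, for every choice of the delivery fields $\mathcal G_i$.*

This contains Theorems 1 and 3 of Askoura (2019a).

### 2.2 Non-emptiness of the interim α-core

We need four lemmas. A family $\mathcal B$ of nonempty subsets of a finite set $J$ is *balanced* if there are **strictly positive** weights $(\delta_\gamma)_{\gamma\in\mathcal B}$ with $\sum_{\gamma\ni j}\delta_\gamma=1$ for every $j\in J$.

The first lemma is a version of the strict balancedness theorem of Kannai and Wooders (2000), which builds on Reny and Wooders (1998). We include a short proof.

**Lemma 1.** *Let $\Gamma$ be a family of nonempty subsets of $J$ containing the singletons. For $\gamma\in\Gamma$, let $\theta_\gamma:\mathbb R^J\to\mathbb R$ be continuous. Suppose that $\theta_{\{j\}}(v)=-v_j$ and that, for some $B\ge0$, $\theta_\gamma(v)\le B-v_j$ whenever $j\in\gamma$. Then there is $v$ such that all $\theta_\gamma(v)\le0$ and the whole family $\{\gamma:\theta_\gamma(v)=0\}$ is balanced.*

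*Proof.* Each $\gamma$ belongs to a balanced subfamily of $\Gamma$: add the singletons outside $\gamma$. Taking the minimum over such subfamilies, define the continuous functions
$$d_\gamma(v)=\min_{\mathcal B\ni\gamma}\ \max_{\eta\in\mathcal B}|\theta_\eta(v)|,\qquad \tilde\theta_\gamma=\theta_\gamma+\tfrac12\min\{1,d_\gamma\}.$$
Kakutani's theorem gives $(v,\delta)\in[-1,B+1]^J\times[0,2]^\Gamma$ such that

- each $v_j$ maximizes $s\mapsto s\big(\sum_{\gamma\ni j}\delta_\gamma-1\big)$ on $[-1,B+1]$;
- each $\delta_\gamma$ maximizes $s\mapsto s\,\tilde\theta_\gamma(v)$ on $[0,2]$.

If $\sum_{\gamma\ni j}\delta_\gamma>1$, then $v_j=B+1$, so $\tilde\theta_\gamma(v)<0$ and $\delta_\gamma=0$ for all $\gamma\ni j$. If the sum is less than $1$, then $v_j=-1$, so $\delta_{\{j\}}=2$. Both cases are contradictory. Hence $\mathcal B=\{\gamma:\delta_\gamma>0\}$ is balanced, with weights $\delta_\gamma\le1$. It follows that $\tilde\theta_\gamma(v)\le0$ for every $\gamma$, with equality on $\mathcal B$.

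For $\gamma\in\mathcal B$ we get $|\theta_\gamma(v)|\le\frac12d_\gamma(v)\le\frac12\max_{\eta\in\mathcal B}|\theta_\eta(v)|$. Thus $\mathcal B\subset\mathcal T:=\{\gamma:\theta_\gamma(v)=0\}$. For any $\gamma\in\mathcal T$, the inequality $\tilde\theta_\gamma(v)\le0$ forces $d_\gamma(v)=0$, so $\gamma$ lies in a balanced subfamily of $\mathcal T$. Therefore $\mathcal T$ is a nonempty union of balanced families. Averaging their weights shows that it is balanced. ∎

For $y\in\mathcal A_S$ and $i\in S$, define the guarantee and the reservation payoff
$$m_i(y)=\operatorname*{ess\,inf}_{z\in\mathcal A_{-S}}g_i(y,z),\qquad r_i=\operatorname*{ess\,sup}_{y_i\in\mathcal A_i}m_i(y_i).$$
Both are $\mathcal F_i$-measurable and bounded in absolute value by $\beta_i=E(\beta|\mathcal F_i)$. On $\mathcal A$ we have $m_i=g_i$. Put
$$\mathcal R_S=\{y\in\mathcal A_S: m_i(y)\ge r_i\text{ for all }i\in S\}.$$

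**Lemma 2.** *Let $i\in S$.*

*(a) $m_i$ is concave on $\mathcal A_S$, and $m_i(y)\ge\limsup_k m_i(y^k)$ if $y^k\to y$ a.e.*

*(b) If $(H_k)$ is a countable partition in $\mathcal F_S$ and $y^k\in\mathcal A_S$, then $y=\sum_k\chi_{H_k}y^k\in\mathcal A_S$. On $H_k$ we have $g_i(y,z)=g_i(y^k,z)$ for each $z$, and $m_i(y)=m_i(y^k)$.*

*(c) For every sequence $(y^k)$ in $\mathcal A_S$, some sequence $\tilde y^k\in\operatorname{co}\{y^p:p\ge k\}$ converges a.e. to an element of $\mathcal A_S$.*

*(d) $\mathcal R_S$ is nonempty, convex and closed under a.e. limits.*

*Proof.* (a) Each $g_i(\cdot,z)$ is concave, hence so is $m_i$. Upper semicontinuity and the conditional Fatou lemma give $g_i(y,z)\ge\limsup_k g_i(y^k,z)\ge\limsup_k m_i(y^k)$ for each $z$.

(b) This holds because $H_k\in\mathcal F_l\subset\mathcal G_l$ for every $l\in S$.

(c) The set $\mathcal A_S$ is bounded, closed and convex in the Hilbert space $\prod_{l\in S}L_2(\mathcal G_l;\ell^2)$. Take a weakly convergent subsequence, apply Mazur's lemma, and pass to an a.e. convergent subsequence.

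(d) By (b), the family $\{m_i(y_i):y_i\in\mathcal A_i\}$ is directed upwards. So $m_i(y_i^k)\uparrow r_i$ along some sequence. By (c) and (a), some $y_i^*$ has $m_i(y_i^*)=r_i$. Then $(y_i^*)_{i\in S}\in\mathcal R_S$. The rest follows from (a). ∎

The next lemma is Scarf's (1971) construction with state-dependent weights.

**Lemma 3.** *Consider finitely many coalitions $S_\gamma$, strategies $y^\gamma\in\mathcal A_{S_\gamma}$, and $\mathcal F_{S_\gamma}$-measurable weights $\lambda_\gamma\ge0$ with $\sum_{\gamma:\,i\in S_\gamma}\lambda_\gamma=1$ for every $i$. There are $x\in\mathcal A$ and profiles $h^i\in\mathcal A$ such that*
$$g_i(x)\ge\sum_{\gamma:\,i\in S_\gamma}\lambda_\gamma\, g_i(y^\gamma,h^i_{-S_\gamma})\qquad(i\in N).$$

*Proof.* Put $x_l=\sum_{\gamma:\,l\in S_\gamma}\lambda_\gamma y_l^\gamma$. Fix $i$, and for each $l$ let
$$\kappa_l=\sum_{\gamma:\ l\in S_\gamma,\ i\notin S_\gamma}\lambda_\gamma=\sum_{\gamma:\ i\in S_\gamma,\ l\notin S_\gamma}\lambda_\gamma.$$
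The two sums agree, since both equal $1-\sum_{\gamma:\,i,l\in S_\gamma}\lambda_\gamma$. Where $\kappa_l>0$, put
$$h_l^i=\kappa_l^{-1}\sum_{\gamma:\ l\in S_\gamma,\ i\notin S_\gamma}\lambda_\gamma y_l^\gamma.$$
Elsewhere let $h^i_l$ be a fixed action. All weights in the definitions of $x_l$ and $h_l^i$ are $\mathcal F_l$-measurable, so both belong to $\mathcal A_l$. Coordinate by coordinate,
$$x=\sum_{\gamma:\,i\in S_\gamma}\lambda_\gamma\,(y^\gamma,h^i_{-S_\gamma}).$$
Apply the concavity of $u_i$ in each state and condition on $\mathcal F_i$. The weights in this last sum are $\mathcal F_i$-measurable, which gives the inequality. ∎

**Lemma 4.** *Let $\mathcal Y\subset\mathcal A_S$ be nonempty, convex and closed under a.e. limits. Let $f_1,\dots,f_p$ be concave maps from $\mathcal Y$ to nonnegative random variables. There is $\bar y\in\mathcal Y$ with $\{f_q(y)>0\}\subset\{f_q(\bar y)>0\}$ for all $q$ and all $y\in\mathcal Y$.*

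*Proof.* Choose $(y^k)_{k\ge1}$ in $\mathcal Y$ such that, for each $q$, $\bigcup_k\{f_q(y^k)>0\}$ is the essential union of the events $\{f_q(y)>0\}$. Countable convex combinations converge pointwise and stay in $\mathcal Y$. Put $\bar y=\sum_k2^{-k}y^k$. For each $k$, we have $\bar y=2^{-k}y^k+(1-2^{-k})y'$ with $y'\in\mathcal Y$. Hence $f_q(\bar y)\ge2^{-k}f_q(y^k)$. ∎

**Proof of Theorem 1.**

*Step 1: finitely many auxiliary agents.* Let $|S|\ge2$ and $H\in\mathcal F_S$. By R2), $\chi_H=\sum_{P\in\mathcal P}\chi_{C_P}\chi_P$ with $C_P\in\mathcal C$. Conditioning on $\mathcal F_S$ gives
$$H=\bigcup_{P\in\mathcal P}\big(C_P\cap\{\mu(P|\mathcal F_S)>0\}\big).$$
Let $\mathcal Q_S\subset\mathcal F_S$ be the finite partition generated by the events $\{\mu(P|\mathcal F_S)>0\}$. Then
$$\text{every non-null }H\in\mathcal F_S\text{ contains a non-null }C\cap F\text{ with }C\in\mathcal C,\ F\in\mathcal Q_S.\tag{1}$$
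Let $\mathcal Q_{\{i\}}\subset\mathcal F_i$ be the common refinement of the $\mathcal Q_S$ with $i\in S$ and $|S|\ge2$. If there is only one player, it is the trivial partition.

The events $\{\mu(K|\mathcal C)>0\}$, for $K\in\bigcup_i\mathcal Q_{\{i\}}$, generate a finite public partition. It suffices to find an unblocked profile on each non-null cell of that partition and to paste these profiles, because an objection restricts to an objection on some cell. We therefore work on one cell, normalize $\mu$, and discard the null elements of all partitions. Thus we may assume
$$\mu(K|\mathcal C)>0\quad\text{for all }i\text{ and all }K\in\mathcal Q_{\{i\}}.\tag{2}$$

Let $J=\{(i,K):i\in N,\ K\in\mathcal Q_{\{i\}}\}$. For a nonempty $S\subset N$ and $F\in\mathcal Q_S$, identify the pair $\gamma=(S,F)$ with the set $\{(i,K)\in J:i\in S,\ K\subset F\}$. These sets form a finite family $\Gamma$. Its singletons are the pairs with $|S|=1$, and every singleton of $J$ occurs.

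*Step 2: payoffs of the agents.* By Lemma 4, for each $S$ there is $\hat y^S\in\mathcal R_S$ whose surpluses $\hat f_i^S=m_i(\hat y^S)-r_i$ satisfy
$$\{m_i(y)>r_i\}\subset\{\hat f_i^S>0\}\qquad(y\in\mathcal R_S,\ i\in S).\tag{3}$$
Define
$$\rho=\Big(1+\sum_S\sum_{i\in S}|\log\hat f_i^S|\,\chi_{\{\hat f_i^S>0\}}\Big)^{-1}\in(0,1].$$
For $j=(i,K)$ and an integrable $f\ge0$, put
$$E_j(\cdot)=\frac{E(\rho\chi_K\,\cdot\mid\mathcal C)}{E(\rho\chi_K\mid\mathcal C)},\qquad \Phi_j(f)=\exp E_j(\log f),$$
with $\log0=-\infty$ and $\exp(-\infty)=0$. The operator $E_j$ is conditional expectation given $\mathcal C$ under the probability proportional to $\rho\chi_K\mu$. That probability is equivalent to $\mu$ on subsets of $K$ and, by (2), on $\mathcal C$. Jensen's inequality gives $\Phi_j(f)\le E_j(f)<\infty$. For $C\in\mathcal C$, the following hold.

- **G1)** If $f'\ge f$ on $C\cap K$, then $\Phi_j(f')\ge\Phi_j(f)$ on $C$. If $f'>f$ on $C\cap K$, the inequality is strict on $C\cap\{\Phi_j(f)>0\}$.
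- **G2)** $f>0$ on $K\cap\{\Phi_j(f)>0\}$.
- **G3)** If $\hat f_i^S>0$ on $C\cap K$, then $\Phi_j(\hat f_i^S)>0$ on $C$.
- **G4)** $\Phi_j(\delta f+\delta'f')\ge\delta\Phi_j(f)+\delta'\Phi_j(f')$ for bounded $\mathcal C$-measurable $\delta,\delta'\ge0$.
- **G5)** $\limsup_k\Phi_j(f^k)\le\Phi_j(\limsup_kf^k)$ for integrably bounded sequences.

G1) and G2) are properties of conditional expectation, because $E_j(\log f)$ is finite on $\{\Phi_j(f)>0\}$. G3) holds because $\rho|\log\hat f_i^S|\le1$ where $\hat f_i^S>0$. G5) is Fatou's lemma.

For G4), note that $\Phi_j(\delta f)=\delta\Phi_j(f)$, so only superadditivity is needed. Where $\Phi_j(f+f')=0$, it follows from G1). Elsewhere, Jensen's inequality gives
$$\frac{\Phi_j(f)+\Phi_j(f')}{\Phi_j(f+f')}\le E_j\Big(\frac f{f+f'}\Big)+E_j\Big(\frac{f'}{f+f'}\Big)=1.$$

For $y\in\mathcal R_S$ and $j=(i,K)$ with $i\in S$, set
$$\phi_j(y)=\Phi_j(m_i(y)-r_i).$$
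By Lemma 2, G1), G4) and G5), the map $\phi_j$ is concave, is upper semicontinuous along a.e. convergent sequences, and commutes with pasting along countable partitions in $\mathcal C$. Also $0\le\phi_j\le B$, where $B=\max_{(i,K)\in J}\Phi_{(i,K)}(2\beta_i)$ is finite.

*Step 3: a strictly balanced payoff.* Fix $\gamma=(S,F)$. For each $q\in\mathbb Q^J$, the essential supremum of $\min_{j\in\gamma}(\phi_j(y)-q_j)$ over $y\in\mathcal R_S$ is the supremum over a countable set of strategies. Collect these sets into one sequence $(y^{\gamma,k})_k$.

Choose $\mathcal C$-measurable versions of the $\phi_j(y^{\gamma,k})$ with values in $[0,B(\omega)]$. If $|S|=1$, choose them identically zero, which is possible because $m_i=r_i$ on $\mathcal R_{\{i\}}$. Define
$$\theta_\gamma(\omega,v)=\sup_k\,\min_{j\in\gamma}\big(\phi_j(y^{\gamma,k})(\omega)-v_j\big).$$
This function is $\mathcal C$-measurable in $\omega$ and Lipschitz in $v$, hence jointly measurable. By density of $\mathbb Q^J$, each $y\in\mathcal R_S$ satisfies, outside one null set,
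$$\min_{j\in\gamma}(\phi_j(y)-v_j)\le\theta_\gamma(\cdot,v)\quad\text{for all }v\in\mathbb R^J.$$

Lemma 1 applies in every state. The set of pairs $(\omega,v)$ satisfying its conclusion is a finite Boolean combination of the sets $\{\theta_\gamma\le0\}$ and $\{\theta_\gamma=0\}$. We use the measurable selection theorem: over a complete probability space, a product-measurable subset of $\Omega\times\mathbb R^J$ with nonempty sections has a measurable selection (Castaing and Valadier, 1977, Theorem III.22). It gives a $\mathcal C$-measurable $v(\cdot)$.

Put $T_\gamma=\{\omega:\theta_\gamma(\omega,v(\omega))=0\}\in\mathcal C$. Then $v\ge0$ and $T_{\{j\}}=\{v_j=0\}$. For $\gamma=(S,F)$ and $y\in\mathcal R_S$,
$$\min_{j\in\gamma}(\phi_j(y)-v_j)\le0,\quad\text{with strict inequality outside }T_\gamma.\tag{4}$$
Fixing weights for each balanced subfamily of $\Gamma$, we obtain $\mathcal C$-measurable $\delta_\gamma\ge0$ with
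$$\sum_{\gamma\ni j}\delta_\gamma=1\quad(j\in J),\qquad\{\delta_\gamma>0\}=T_\gamma.\tag{5}$$

Say that $y\in\mathcal R_S$ *supports* $\gamma=(S,F)$ if $\phi_j(y)\ge v_j$ on $T_\gamma$ for all $j\in\gamma$. Such a strategy exists. For $p\ge1$, paste the $y^{\gamma,k}$, using on $T_\gamma$ the first $k$ for which $\min_{j\in\gamma}(\phi_j(y^{\gamma,k})-v_j)>-1/p$, and $k=1$ elsewhere. Apply Lemma 2(c) to the resulting sequence. By the properties of $\phi_j$, the limit supports $\gamma$.

*Step 4: choice of the profile.* Let
$$\mathcal X=\{x\in\mathcal R_N:\phi_j(x)\ge v_j\text{ for all }j\in J\}.$$
Take any family $(y^\gamma)_{\gamma\in\Gamma}$ of supporting strategies. For $\gamma=(S,F)$, the weight $\lambda_\gamma=\delta_\gamma\chi_F$ is $\mathcal F_S$-measurable. On $K\in\mathcal Q_{\{i\}}$, the weights of the pairs $(S,F)$ with $i\in S$ add up to $\sum_{\gamma\ni(i,K)}\delta_\gamma=1$. So Lemma 3 gives profiles $x$ and $h^i$. Put
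$$f_i^\gamma=g_i(y^\gamma,h^i_{-S})-r_i\ \ge\ m_i(y^\gamma)-r_i\ \ge\ 0.$$
For $j=(i,K)$, Lemma 3, G1) and G4) yield
$$g_i(x)-r_i\ge\sum_{\gamma\ni j}\delta_\gamma f_i^\gamma\ \text{ on }K,\qquad \phi_j(x)-v_j\ge\sum_{\gamma\ni j}\delta_\gamma\big(\Phi_j(f_i^\gamma)-v_j\big).\tag{6}$$
Every term in both sums is nonnegative. Thus $x\in\mathcal X$.

The set $\mathcal X$ is therefore nonempty. It is also convex and closed under a.e. limits. By Lemma 4, there is $\bar x\in\mathcal X$ such that, for all $x\in\mathcal X$, $i\in N$ and $j\in J$,
$$\{g_i(x)>r_i\}\subset\{g_i(\bar x)>r_i\},\qquad\{\phi_j(x)>v_j\}\subset\{\phi_j(\bar x)>v_j\}.\tag{7}$$

**Claim.** *Let $y$ support $\gamma=(S,F)$, let $j=(i,K)\in\gamma$, and let $H\subset K\cap T_\gamma$ be an event. Suppose that $g_i(y,z)>g_i(\bar x)$ on $H$ for every $z\in\mathcal A_{-S}$. Then $g_i(\bar x)>r_i$ on $H$. If moreover $H=C\cap K$ with $C\in\mathcal C$ and $C\subset T_\gamma$, then $\phi_j(\bar x)>v_j$ on $C\cap\{v_j>0\}$.*

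To prove it, repeat the construction of $x$ with $y^\gamma=y$. On $H$ we have $f_i^\gamma>g_i(\bar x)-r_i\ge0$, and $\delta_\gamma>0$ by (5). So (6) gives $g_i(x)>r_i$ on $H$. In the second situation, G1) gives $\Phi_j(f_i^\gamma)>\phi_j(\bar x)\ge v_j$ on $C\cap\{v_j>0\}$. So (6) gives $\phi_j(x)>v_j$ there. By (7), both strict inequalities pass from $x$ to $\bar x$. This proves the Claim.

*Step 5: no single player blocks $\bar x$.* Suppose that $i$ blocks $\bar x$ on $H$ with $y$. Shrinking $H$, assume $H\subset K$ for some $j=(i,K)\in J$. On $H$,
$$r_i\ge m_i(y)\ge g_i(\bar x)\ge r_i,$$
so equality holds throughout. Outside $H$, replace $y$ by an element of $\mathcal R_{\{i\}}$. Then $y\in\mathcal R_{\{i\}}$, and $y$ supports $\{j\}$ because $v_j=0$ on $T_{\{j\}}$.

By G2), $\phi_j(\bar x)=0$ on $H$. Hence $v_j=0$ on $H$, that is, $H\subset T_{\{j\}}$. The Claim now gives $g_i(\bar x)>r_i$ on $H$, a contradiction.

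*Step 6: no larger coalition blocks $\bar x$.* Suppose that $S$, with $|S|\ge2$, blocks $\bar x$ with $y$. By (1), it does so on a non-null event $C\cap F$, where $C\in\mathcal C$ and $\gamma=(S,F)\in\Gamma$. Outside $C\cap F$, replace $y$ by a strategy supporting $\gamma$.

On $C\cap F$ we have $m_i(y)\ge g_i(\bar x)\ge r_i$ for $i\in S$. Hence $y\in\mathcal R_S$, and G1) gives
$$\phi_j(y)\ge\phi_j(\bar x)\ge v_j\quad\text{on }C\qquad(j\in\gamma).$$
Thus $y$ supports $\gamma$, and $C\subset T_\gamma$ by (4). Apply the Claim to each $j=(i,K)\in\gamma$, with $H=C\cap K$. It has two consequences.

- $\phi_j(y)>v_j$ on $C\cap\{v_j>0\}$.
- $m_i(y)>r_i$ on $C\cap K$. By (3) and G3), this implies $\phi_j(\hat y^S)>0$ on $C$.

Let $y^k=(1-\frac1k)y+\frac1k\hat y^S\in\mathcal R_S$. By concavity, for almost every $\omega\in C$ and all sufficiently large $k$, we have $\phi_j(y^k)(\omega)>v_j(\omega)$ for every $j\in\gamma$. This uses the first consequence when $v_j(\omega)>0$ and the second when $v_j(\omega)=0$. It contradicts (4) for one of the countably many $y^k$.

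Hence $\bar x$ belongs to the interim α-core. ∎

### 2.3 Exchange economies

Keep the fields $\mathcal F_i\subset\mathcal G_i$. Agent $i$ now has an integrable $\mathcal G_i$-measurable endowment $e_i:\Omega\to\mathbb R_+^d$ and a jointly measurable utility $\psi_i:\mathbb R^d_+\times\Omega\to\mathbb R$. Assume that $|\psi_i(a,\omega)|\le\beta(\omega)$ whenever $0\le a\le\sum_le_l(\omega)$, with $\beta$ integrable.

Let $\mathcal A_S$ consist of the families $(y_i)_{i\in S}$ such that $y_i:\Omega\to\mathbb R^d_+$ is $\mathcal G_i$-measurable and $\sum_{i\in S}y_i=\sum_{i\in S}e_i$. The *interim core* is given by Definition 1 with the payoffs $g_i=E(\psi_i(y_i(\cdot),\cdot)|\mathcal F_i)$, which do not depend on the outsiders.

**Theorem 2.** *In this setting, assume R2), and assume that every $\psi_i(\cdot,\omega)$ is concave and upper semicontinuous. Then the interim core is nonempty.*

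*Proof.* Steps 1–6 use the strategy sets only through Lemmas 2–4, so we check these. Here $m_i=g_i$, and $r_i=g_i(e_i)$ because $\mathcal A_{\{i\}}=\{e_i\}$.

Lemma 2(a), Lemma 2(b) and Lemma 4 have the same proofs as before. For Lemma 2(c), the set $\mathcal A_S$ is closed, convex and integrably bounded in $L_1$. It is weakly compact by the Dunford–Pettis theorem, and Mazur's lemma applies. For Lemma 2(d), note that $(e_i)_{i\in S}\in\mathcal R_S$. The allocation $x$ of Lemma 3 is feasible, since
$$\sum_lx_l=\sum_\gamma\lambda_\gamma\sum_{l\in S_\gamma}e_l=\sum_le_l.$$
The inequality of that lemma follows directly from concavity, and the profiles $h^i$ play no role. ∎

This extends Theorems 2 and 4 of Askoura (2019a) from R1) to R2).

## 3. Comparison with the weak-core

In this section there is a single state. Both examples use the compact convex set
$$D=\{(p,q)\in\mathbb R^2:p^2\le q\le p\}.$$

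**1. The two cores differ under the hypotheses of Theorem 1.** Player 1 chooses $t\in[0,1]$ and player 2 chooses $(p,q)\in D$. Let $u_2=0$ and
$$u_1=\min\{t,\ 1+p-p^2/q\},$$
where $p^2/q=0$ at the origin. On $D$ we have $p^2/q=\sup_{c\in\mathbb R}(2cp-c^2q)$, so $u_1$ is concave and upper semicontinuous.

The term $1+p-p^2/q$ is positive everywhere, and it equals $p$ when $q=p^2>0$. Its infimum is therefore $0$ and is not attained. Only player 1 can block, and he does so exactly when $t=0$. The weak-core is the whole of $A$, whereas the α-core is the non-closed set $\{t>0\}$.

**2. Quasi-concavity does not suffice for the α-core.** It does suffice for the weak-core (Askoura, 2019b, Section 6.3).

**Proposition 1.** *There is a three-player game with finite-dimensional compact convex action sets and bounded, quasi-concave, upper semicontinuous payoffs whose α-core is empty.*

*Proof.* Players 1 and 2 choose $t_1,t_2\in[0,1]$. Player 3 chooses $((p_1,q_1),(p_2,q_2))\in D^2$. For $\{i,l\}=\{1,2\}$, let
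$$u_i=\min\Big\{\frac{p_i}{t_i},\ \frac{q_l}{2p_l},\ \frac{1+t_i}2\Big\},$$
where a ratio with zero denominator is $+\infty$. If $t_1+t_2\ge1$, let $\sigma$ be the least $s\ge0$ with $q_1\le sp_1$ and $q_2\le sp_2$. Otherwise let $\sigma=1$. Put $u_3=1-\sigma$.

All payoffs lie in $[0,1]$. For $0<c\le1$, each set $\{u_k\ge c\}$ is cut out of $A$ by weak linear inequalities. So the payoffs are quasi-concave and upper semicontinuous.

Consider an unblocked profile and $i\in\{1,2\}$. The action $t_i=0$ gives player $i$ a positive payoff against every reply. Hence $u_i>0$. For $0<s<1$, the coalition $\{i,3\}$ secures the payoffs $(s,1-s)$ by playing $t_i=1$, $(p_i,q_i)=(s,s^2)$ and $(p_l,q_l)=(0,0)$. Hence $u_i\ge\sigma$.

It follows that $2u_i>\sigma$, while $2u_ip_l\le q_l\le\sigma p_l$. Thus $p_1=p_2=0$. Now $u_it_i\le p_i$ gives $t_1=t_2=0$. Then $\sigma=1$ and $u_i\le\frac12$, which contradicts $u_i\ge\sigma$. ∎

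## 4. Comment on the information condition

Condition R2) cannot be deleted from Theorem 1, even if one keeps Askoura's margin and assumes continuous payoffs.

**Proposition 2.** *There is a nine-player game with countably many states whose interim weak-core is empty for every choice of delivery fields. Every information cell has at most two states, the action sets are polytopes, and the payoffs are integrably bounded, concave and piecewise linear.*

*Proof.* Let $\Omega=\{1,2,\dots\}$ and $\mu(\{k\})=2^{-k}$. Put $K_k=\{k,k+1\}\cap\Omega$ for $k\ge0$. For $k\ge1$, put $M_k=40k^2$ and $L_k=M_kM_{k+1}$.

*The game.* Subscripts on players' names are read modulo 2. Three *workers* $a_0,a_1,b$ observe the state. There are six *sponsors* $c_\sigma,d_\sigma,p_\sigma$, for $\sigma\in\{0,1\}$. Those with subscript $\sigma$ have the partition $\{K_k:k\equiv\sigma\bmod2\}$. These partitions overlap as in Rubinstein (1989).

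Project $k\ge1$ runs in states $k$ and $k+1$ and employs $b$ and $a_{\lfloor k/2\rfloor}$. Project $\infty$ runs in every state and employs $a_0$ and $a_1$. A worker chooses three nonnegative numbers with sum at most $1$. In state $k$, these are the times he offers to projects $k-1$, $k$ and $\infty$. A sponsor chooses a number in $[0,1]$.

The *level* of a project in a state is the minimum of the times offered by its two workers and of one sponsor's action:

| Project | State | Sponsor | Sponsor's action | Level |
|---|---|---|---|---|
| $k$ | $k$ | $c_k$ | $\hat c_k$ | $q_k$ |
| $k$ | $k+1$ | $d_k$ | $\hat d_k$ | $s_k$ |
| $\infty$ | $k$ | $p_k$ | $\hat p_k$ | $t_k$ |

There is no project $0$, and we put $s_0=0$. The time constraints of $b$ and of $a_{\lfloor k/2\rfloor}$ give
$$s_{k-1}+q_k\le1\ \text{ for all }k,\qquad s_{k-1}+q_k+t_k\le1\ \text{ for odd }k.\tag{8}$$

A worker receives the sum of wage times level over the projects that employ him. The wages in state $k$ are as follows.

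- Worker $b$ earns $M_k+1$ from project $k-1$ and $M_k$ from project $k$.
- Workers $a_0,a_1$ earn $M_k+2$ from an even project, $M_k+1$ from project $\infty$, and $M_k$ from an odd project.

For $k\ge1$, the interim payoffs of $c_k$, $d_k$ and $p_k$ on $K_k$ are, respectively,
$$(L_k+1)s_k-L_k\hat c_k,\qquad (L_k+1)q_k-L_k\hat d_k,\qquad (k+1)t_{k+1}-k\hat p_k.$$
On $K_0$, sponsor $p_0$ receives $t_1$, and $c_0,d_0$ receive $0$. Each term depends on the actions in one state only. Dividing it by the conditional probability of that state defines the state payoff.

All state payoffs are concave, piecewise linear and $O(k^4)$, hence integrably bounded. Adding a function of the state makes them nonnegative without changing the core.

Suppose that a profile belongs to the interim weak-core.

*Step 1: the sponsors.* A sponsor secures at least $0$ by choosing $0$, so all sponsors have nonnegative interim payoffs. Since $q_k\le\hat c_k$, $s_k\le\hat d_k$ and $t_k\le\hat p_k$, we obtain
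$$|q_k-s_k|\le1/L_k,\qquad kt_k\le(k+1)t_{k+1}.\tag{9}$$

*Step 2: the finite projects.* We show that
$$s_{k-1}+s_k\ge1-4/M_k\tag{10}$$
holds for every even $k$, and for every $k$ if all the $t_l$ vanish.

Let $\tau=1-\max\{q_k,s_k\}$. If $\tau=0$, then (10) follows from (9). Suppose $\tau>0$. The event $K_k$ is common knowledge for $\{b,a_{\lfloor k/2\rfloor},c_k,d_k\}$. This coalition can run project $k$ alone at the levels $q_k+\tau$ and $s_k+\tau$, with $c_k$ and $d_k$ playing these respective constants on $K_k$. Both levels are at least $1-1/L_k$, and both sponsors gain at least $\tau$.

The resulting payoffs do not depend on the outsiders, and $K_k$ is finite. Since the coalition does not block, one of its workers fails to gain in one of the two states. His present payoff there is at least $w(1-1/L_k)$, where $w$ is his wage from project $k$ in that state. Under the hypothesis of (10), there are two cases.

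(i) The state is $k$, and either the worker is $b$ or $k$ is odd. Then $w=M_k$, and his present payoff is at most $M_k(s_{k-1}+q_k)+2$. Hence $s_{k-1}+q_k\ge1-3/M_k$.

(ii) In all remaining cases, every other project that employs him at a positive level pays at most $w-1$. (For odd $k$, worker $a_{\lfloor k/2\rfloor}$ is not employed by project $k+1$.) His present payoff is then at most $w-1+\max\{q_k,s_k\}$. Hence $\max\{q_k,s_k\}\ge1-w/L_k\ge1-2/M_k$.

In both cases, (9) gives (10).

*Step 3: project $\infty$ is idle.* For odd $k$, apply (10) at $k+1$, then (9) and (8):
$$s_{k+1}\ge1-s_k-4/M_{k+1}\ge s_{k-1}+t_k-5/M_k.$$
Summing gives $\sum_{k\text{ odd}}t_k<\infty$. If some $t_l$ were positive, (9) would give $t_k\ge lt_l/k$ for all $k\ge l$, and this series would diverge. So all the $t_k$ vanish.

*Step 4: project $\infty$ yields an objection.* Now (10) holds for all $k$. For odd $k$, it combines with (8) and (9) to give
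$$s_{k+1}\le1-s_k+1/M_{k+1}\le s_{k-1}+5/M_k.$$
Since $s_0=0$, both levels of every even project are at most $5\sum_k1/M_k<\frac14$. In state $k$, workers $a_0$ and $a_1$ therefore receive at most $M_k+\frac12$. The interim payoffs of $p_0$ and $p_1$ are at most $0$.

The coalition $\{a_0,a_1,p_0,p_1\}$ can run project $\infty$ at level $1$ in every state. Its workers then receive $M_k+1$ in state $k$, and its sponsors have interim payoff $1$, whatever the outsiders do. It blocks on $\Omega$ with $\varepsilon=\frac14$, a contradiction. ∎

By Theorem 1, no such example exists with two players. We do not know the least number of players for which one exists. Nor do we claim that R2) is necessary for a given information structure. For instance, we leave open the case in which two players share a continuous signal that a third does not observe.
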